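\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{shearer}{Shearer's Lemma}
\newtheorem*{question}{Question}
\newtheorem*{selection}{Selection Process}

\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\vbl}{\mathrm{vbl}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{A Local Lemma for Greedy Stochastic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Focused local search obeys a local lemma even when variables are redrawn from sets of ``available'' values that depend on the rest of the state. We ask whether anything needs to be redrawn. Suppose that each variable is assigned once, and that an adversary who sees the entire past picks the next variable and picks its distribution from a prescribed family. Charge each flaw the greatest probability with which the adversary can produce that flaw alone. We prove that if the charges satisfy Shearer's condition for the graph of shared variables, then the outcome is flawless with positive probability, and a deterministic rule can always avoid all flaws. When the families are arbitrary, this condition is sharp for every graph. Under an algebraic version of the charges, an adversary who offers lists of values may also erase variables and request them again forever.

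The first result is a special case of a local lemma for supermartingales that assumes no independence. We use it to show that triangle-free graphs of maximum degree $\Delta$ have \emph{online} list chromatic number at most $(1+o(1))\Delta/\ln\Delta$, which strengthens Molloy's theorem, and that $d$-degenerate graphs have acyclic edge colorings from lists of size $\Delta+d+6\sqrt{d\Delta}$. We do not show that our strategies run in polynomial time.
\end{abstract}

\section{Introduction}

Consider finitely many variables with finite domains, along with \emph{flaws} $f_1,\ldots,f_m$. Flaw $f_i$ is a set of forbidden assignments to a set $\vbl(i)$ of variables, and we seek an assignment to all variables that is \emph{flawless}. The Lov\'asz Local Lemma (LLL)~\cite{EL} provides one when the flaws are unlikely and interact little. We will need its strongest form.

For a graph $G$ on $[m]$, let $\Gamma(i)$ consist of $i$ and its neighbors, and let $\Ind(S)$ be the family of independent subsets of $S\subseteq[m]$. For $p\in[0,\infty)^m$ define
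\[
Z_S(p)=\sum_{I\in\Ind(S)}(-1)^{|I|}\prod_{i\in I}p_i ,\qquad Z=Z_{[m]},\qquad
\Sh(G)=\{p: Z_S(p)>0\text{ for all }S\subseteq[m]\}.
\]
In the \emph{dependency graph}, two flaws are adjacent if they share a variable.

\begin{shearer}[\cite{Shearer}]
Let the variables be independent, let $p_i=\Pr[f_i]$, and let $G$ be the dependency graph. If $p\in\Sh(G)$, then the assignment is flawless with probability at least $Z(p)>0$.
\end{shearer}

Membership in $\Sh(G)$ is usually checked through the cluster expansion condition~\cite{Bissacot,HV}. It states that $p\in\Sh(G)$ whenever there are $\psi_1,\ldots,\psi_m>0$ such that
\begin{equation}\label{eq:cluster}
p_i\sum_{I\in\Ind(\Gamma(i))}\ \prod_{j\in I}\psi_j\le\psi_i\qquad\text{for all } i\in[m].
\end{equation}

Moser and Tardos~\cite{MT} made the LLL constructive by repeatedly redrawing the variables of a flaw that is present. Achlioptas, Iliopoulos and Kolmogorov~\cite{AIK} showed that the redrawing need not respect any fixed measure, provided that probabilities are replaced by \emph{charges} (see also~\cite{AIS}). Their motivating example is greedy coloring, in which a vertex chooses only among the colors that are currently available to it. Their main application has the same shape. With $2(\Delta-1)+Q$ colors, an edge always has $Q$ colors that keep an edge coloring proper and free of bichromatic 4-cycles. Longer bichromatic cycles are treated as flaws and removed by recoloring.

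This argument needs a variable to have $Q$ available values given \emph{all} the others, since any variable may have to be redrawn. Often we only know that it has $Q$ available values given the \emph{earlier} ones, as when a graph is colored in degeneracy order. Changing one early value may then invalidate everything that follows. In online problems, values cannot be changed at all. This suggests the following.

\begin{question}
Suppose that values are drawn from those available, and that availability depends arbitrarily on the past. Does a local lemma condition on the charges guarantee that a single pass can succeed?
\end{question}

The usual proof of the LLL breaks down here. Let $X_1,\ldots,X_m$ take values in $\{0,\ldots,Q\}$, and let $f_i$ be the flaw $X_i=0$. Draw $X_1$ uniformly from $\{0,\ldots,Q-1\}$. Draw every later variable uniformly from $\{1,\ldots,Q\}$ if $X_1=0$, and from $\{0,\ldots,Q-1\}$ otherwise. No two flaws share a variable. Yet, conditional on avoiding the other flaws, the probability of $f_1$ tends to $1$ as $m$ grows.

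Nevertheless, we show that the answer is yes, all the way up to Shearer's threshold. In place of independence we use the fact that each step affects the worst-case prospects of only a clique of flaws. The proof is short and builds on a rounding argument of Harvey, Srivastava and Vondr\'ak~\cite{HSV}. Its value lies in making the local lemma available against an adaptive opponent. In particular, it lets us extend Molloy's bound for triangle-free graphs~\cite{Molloy} to online list coloring, with the same leading constant.

\section{Statement of Results}

Theorem~\ref{thm:pass} answers the question above, and Theorem~\ref{thm:erase} allows variables to be erased and requested again. Theorem~\ref{thm:main} is the general result behind Theorem~\ref{thm:pass}, while Theorem~\ref{thm:sharp} concerns sharpness. The two applications are Theorem~\ref{thm:aec} in Section~\ref{sec:aec} and Theorem~\ref{thm:paint} in Section~\ref{sec:paint}.

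\subsection{Setup}

Each variable $v$ comes with a non-empty set $\mathcal P_v$ of distributions on its domain, called \emph{offers}. The main example is that of \emph{$Q$-lists}, where the offers are the uniform distributions on sets of at least $Q$ values.

\begin{definition}
A \emph{greedy process} starts with no variable assigned. While unassigned variables remain, an adversary picks one of them, $v$, and an offer $\rho\in\mathcal P_v$. The value of $v$ is then drawn from $\rho$. The adversary sees the entire past and may be randomized.
\end{definition}

For a partial assignment $\sigma$ to $\vbl(i)$, we define $\gamma_i(\sigma)$ by backward induction. If $\sigma$ assigns all of $\vbl(i)$, then $\gamma_i(\sigma)$ is $1$ when $\sigma\in f_i$ and $0$ otherwise. If it does not, then
\begin{equation}\label{eq:charge}
\gamma_i(\sigma)=\max_{v\in\vbl(i)\text{ unassigned}}\ \sup_{\rho\in\mathcal P_v}\ \sum_a\rho(a)\,\gamma_i(\sigma\cup\{v\mapsto a\}).
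\end{equation}
The \emph{charge} of $f_i$ is $\gamma_i=\gamma_i(\emptyset)$. It is the supremum of $\Pr[f_i]$ over all greedy processes, and it is computed without reference to any other flaw.

If every variable has a single offer, charges are ordinary probabilities. For $Q$-lists we have $\gamma_i\le|f_i|\,Q^{-|\vbl(i)|}$. The flaw that the edges of an even cycle $C$ alternate between two colors has charge at most $Q^{2-|C|}$, which is also the bound used in~\cite{AIK}.

\subsection{A Single Pass}

\begin{theorem}\label{thm:pass}
Let $G$ be the dependency graph and suppose that the vector $\gamma$ of charges lies in $\Sh(G)$.
\begin{enumerate}
\item[(a)] Every greedy process ends in a flawless assignment with probability at least $Z(\gamma)$.
\item[(b)] There is a deterministic rule for choosing a value from the support of each offer that produces a flawless assignment against every adversary.
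\end{enumerate}
\end{theorem}

Thus, hard constraints may be of any kind, local or not. If a greedy algorithm for them always has $Q$ options, and the $Q$-list charges lie in $\Sh(G)$, then one of its outputs also avoids every flaw.

\subsection{Erasures}

Proper colorings have a stronger property. In \emph{every} proper partial coloring of a graph, each uncolored vertex has at most $\Delta$ unavailable colors. Vertices can therefore be uncolored and colored again indefinitely. Our next result gives the same structure for general flaws.

Fix an integer $Q\ge1$ and identify each domain with a set of reals. Consider the real polynomials in the variables $\vbl(i)$ that have degree less than $Q$ in each variable. Their restrictions to the finite set $f_i$ form a vector space. The \emph{algebraic charge} $\hat\gamma_i$ is the dimension of this space divided by $Q^{|\vbl(i)|}$.

Again, $\hat\gamma_i\le|f_i|\,Q^{-|\vbl(i)|}$. If $f_i$ says that $k$ variables are all equal, the restrictions are univariate polynomials of degree at most $k(Q-1)$. Hence $\hat\gamma_i\le kQ^{1-k}$, however large the domain.

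\begin{theorem}\label{thm:erase}
Let $G$ be the dependency graph. If $\hat\gamma\in\Sh(G)$, then there is a non-empty family $\mathcal K$ of partial assignments such that:
\begin{enumerate}
\item[(a)] No flaw is present in any member of $\mathcal K$.
\item[(b)] Erasing a variable from a member of $\mathcal K$ gives a member of $\mathcal K$.
\item[(c)] If $\sigma\in\mathcal K$ leaves $v$ unassigned, then $\sigma\cup\{v\mapsto a\}\in\mathcal K$ for all but at most $Q-1$ values $a$.
\end{enumerate}
\end{theorem}

A player who stays in $\mathcal K$ can serve any sequence of erasures and of requests with $Q$-lists, without ever creating a flaw or changing another variable.

\subsection{A General Theorem}

\begin{theorem}[Main result]\label{thm:main}
Let $G$ be any graph on $[m]$. Let $M_1(t),\ldots,M_m(t)$, for $t=0,1,\ldots$, be non-negative supermartingales with respect to a common filtration, starting at a fixed vector $\gamma\in\Sh(G)$. Suppose that, almost surely, the set $\{i: M_i(t+1)\ne M_i(t)\}$ is a clique of $G$ for every $t$. Then
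\[
\Pr\big[M_i(t)<1\text{ for all $i$ and all $t$}\big]\ge Z(\gamma).
\]
\end{theorem}

When $G$ is complete, the bound is $1-\sum_i\gamma_i$, which is Ville's maximal inequality combined with the union bound. In general, the law of a step may depend on the whole history, the number of steps is unrestricted, and the clique need not be known before the step is taken. Section~\ref{sec:paint} uses all three freedoms.

\subsection{Sharpness}

For independent variables, Shearer's condition is not always the true threshold. It can be exceeded when $G$ is a 4-cycle~\cite{KS}. An adaptive adversary removes this gap.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(a)] For every graph $G$ and every non-negative $\gamma\notin\Sh(G)$, there are variables, offers and flaws, with dependency graph $G$ and charges at most $\gamma$, for which every outcome of some greedy process is flawed.
\item[(b)] In Theorem~\ref{thm:erase}, algebraic charges cannot be replaced by charges. For $Q=2$ and every $s\ge1$, there is a single flaw with $Q$-list charge at most $(3/4)^s$ for which no such family $\mathcal K$ exists.
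\end{enumerate}
\end{theorem}

\subsection{Comparison with Earlier Work}

The closest work is that of Harvey, Srivastava and Vondr\'ak~\cite{HSV}. They prove Shearer's lemma for a product measure by fixing the variables one at a time, with $Z$ as a pessimistic estimator. We take this use of $Z$ from them. What we add is that no product measure is needed: conditional probabilities can be replaced by arbitrary supermartingales, and variables by random cliques. Potential functions for games go back to Erd\H{o}s and Selfridge~\cite{ES}, whose condition is global. Pegden~\cite{Pegden} obtained winning strategies from a local condition, which requires the dependencies to be compatible with an order on the events.

The dimension count behind Theorem~\ref{thm:erase} is the quantum LLL~\cite{AKS}, in the form of Sattath et al.~\cite{SMLM}, applied to spaces of polynomials. Keeping a polynomial non-zero in order to survive restrictions on values is an idea from list coloring~\cite{AT} and line percolation~\cite{BBLN}.

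Our results do not subsume those of~\cite{AIK}, which cover abstract state spaces and directed causality, and which bound running times. Our rule evaluates $Z$, a \#P-hard task in general~\cite{HSV}. We leave open whether it can be replaced by a polynomial-time rule.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:pass}}

An independent set meets a clique at most once. So, for every clique $K\subseteq S$,
\begin{equation}\label{eq:rec}
Z_S(p)=Z_{S\setminus K}(p)-\sum_{i\in K}p_i\,Z_{S\setminus\Gamma(i)}(p).
\end{equation}
Neither $Z_{S\setminus K}$ nor any of the $Z_{S\setminus\Gamma(i)}$ involves a coordinate in $K$.

\begin{lemma}\label{lem:clique}
Let $p\in\Sh(G)$, and let $p'\ge0$ agree with $p$ outside a clique.
\begin{enumerate}
\item[(a)] $Z(p)\le Z_S(p)\le1$ for all $S$, and $p_i<1$ for all $i$.
\item[(b)] $Z(p')=Z(p)-\sum_{i\in[m]}(p_i'-p_i)\,Z_{[m]\setminus\Gamma(i)}(p)$.
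\item[(c)] If $Z(p')>0$, then $p'\in\Sh(G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:rec} with $|K|=1$, adding an element to $S$ cannot increase $Z_S(p)$. Since $Z_\emptyset=1$ and $Z_{\{i\}}=1-p_i$, this gives (a). Part (b) follows from~\eqref{eq:rec} with $S=[m]$.

For (c), note that $Z$ is affine, and hence positive, on the segment from $p$ to $p'$. Suppose that the segment leaves $\Sh(G)$. As $\Sh(G)$ is relatively open, there is a first point $q\ne p$ outside it. By (a) and continuity, $Z_S(q)\ge Z(q)>0$ for all $S$, a contradiction.
\end{proof}

Lowering one coordinate at a time, we see from (b) and (c) that $\Sh(G)$ is closed downwards. Upper bounds on charges therefore suffice in Theorems~\ref{thm:pass} and~\ref{thm:erase}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(\mathcal F_t)$ be the filtration, and let $\mathcal E_t$ be the event that $M(0),\ldots,M(t)$ all lie in $\Sh(G)$. Set $N_t=Z(M(t))\one_{\mathcal E_t}$.

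On $\mathcal E_t$ we have $N_{t+1}\ge Z(M(t+1))$. Indeed, the two sides are equal if $\mathcal E_{t+1}$ holds, and otherwise the right side is at most $0$ by Lemma~\ref{lem:clique}(c). By Lemma~\ref{lem:clique}(b), on $\mathcal E_t$,
\[
\E[N_{t+1}\mid\mathcal F_t]\ \ge\ Z(M(t))-\sum_{i\in[m]}Z_{[m]\setminus\Gamma(i)}(M(t))\ \E[M_i(t+1)-M_i(t)\mid\mathcal F_t]\ \ge\ N_t ,
\]
because each coefficient $Z_{[m]\setminus\Gamma(i)}(M(t))$ is positive and each expected increment is at most $0$. Outside $\mathcal E_t$ we have $N_{t+1}=N_t=0$. Thus $\E N_t\ge Z(\gamma)$ for all $t$.

By Lemma~\ref{lem:clique}(a), $\Pr[\mathcal E_t]\ge\E N_t$. The events $\mathcal E_t$ decrease, so their intersection has probability at least $Z(\gamma)$. On this intersection every $M_i(t)$ is less than $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pass}]
Let $M_i(t)=\gamma_i(\sigma)$, where $\sigma$ is the partial assignment to $\vbl(i)$ after $t$ steps. We keep $M_i$ constant once the process ends. By~\eqref{eq:charge}, each $M_i$ is a supermartingale. Assigning $v$ can change $M_i$ only if $v\in\vbl(i)$, and such flaws form a clique. At the end, $M_i$ is the indicator of $f_i$. So (a) follows from Theorem~\ref{thm:main}.

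For (b), choose a value in the support of the offer that maximizes the new value of $Z(M)$. If $M\in\Sh(G)$, then by~\eqref{eq:charge} and Lemma~\ref{lem:clique}(b), the average new value under the offer is at least $Z(M)>0$. By Lemma~\ref{lem:clique}(c), the rule keeps $M$ in $\Sh(G)$ to the end.
\end{proof}

\section{Proof of Theorems~\ref{thm:erase} and~\ref{thm:sharp}}

\begin{proof}[Proof of Theorem~\ref{thm:erase}]
Let $W$ be the space of real polynomials in all the variables that have degree less than $Q$ in each. For $S\subseteq[m]$, let $W_S$ consist of those that become the zero polynomial whenever an element of some $f_i$, $i\in S$, is substituted for $\vbl(i)$. Put $R_S=\dim W_S/\dim W$.

Fix $i\in S$ and let $T=S\setminus\Gamma(i)$. The natural map $W_{S-i}\to W_T/W_{T+i}$ has kernel $W_S$, so $R_{S-i}-R_S\le R_T-R_{T+i}$.

Write $W=A\otimes B$, where $A$ involves the variables in $\vbl(i)$ and $B$ the others. No flaw in $T$ involves $\vbl(i)$, so $W_T=A\otimes B'$ for some subspace $B'$. Also $W_{\{i\}}=A'\otimes B$, where $\dim A'=(1-\hat\gamma_i)\dim A$. Therefore $W_{T+i}=A'\otimes B'$ and $R_T-R_{T+i}=\hat\gamma_iR_T$. We conclude that
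\[
R_S\ge R_{S-i}-\hat\gamma_iR_T .
\]

We claim that $R_S/Z_S\ge R_{S-i}/Z_{S-i}$, where each $Z$ is evaluated at $\hat\gamma$. Denote the right side by $\kappa$. By induction on $|S|$ we have $R_T\le\kappa Z_T$, since $T\subseteq S-i$. Hence $R_S\ge\kappa(Z_{S-i}-\hat\gamma_iZ_T)=\kappa Z_S$, as claimed. In particular, $R_{[m]}\ge Z(\hat\gamma)>0$.

Pick a non-zero $P\in W_{[m]}$, and let $\mathcal K$ consist of the partial assignments whose substitution into $P$ leaves a non-zero polynomial. The empty assignment is in $\mathcal K$, and (a) and (b) are immediate. For (c), view the remaining polynomial as a polynomial in the variables other than $v$, whose coefficients are polynomials in $v$. Some coefficient is non-zero, and it has at most $Q-1$ roots.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) Take one variable for each edge $ij$ of $G$. Its value is a pair of non-negative multipliers, one for $i$ and one for $j$. The offers are the distributions under which both multipliers have mean at most $1$. The domain consists of $(1,1)$ and the finitely many pairs that can occur below. Let $\vbl(i)$ be the set of edges at $i$, and let $Y_i$ be $\gamma_i$ times the product of the multipliers assigned to $i$ so far. Flaw $f_i$ is present if $Y_i\ge1$ at the end. Backward induction in~\eqref{eq:charge} bounds its conditional charge by $Y_i$, so its charge is at most $\gamma_i$.

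The adversary maintains a vector $p\notin\Sh(G)$ with $0\le p\le Y$, such that $p$ vanishes on an endpoint of every assigned edge. Initially $p=\gamma$. In each step it takes a minimal $S$ with $Z_S(p)\le0$ and sets $p$ to zero outside $S$. By minimality, $p$ is positive on $S$.

If $S=\{i\}$, then $Y_i\ge p_i\ge1$, and the adversary offers the constant $(1,1)$ for all remaining variables. Otherwise $p_i<1$ for all $i\in S$. Then $S$ is not independent, since that would give $Z_S(p)=\prod_{i\in S}(1-p_i)>0$. So $S$ contains an edge $ij$, necessarily unassigned. Put
\[
a_i=p_iZ_{S\setminus\Gamma(i)}(p)>0,\qquad a_j=p_jZ_{S\setminus\Gamma(j)}(p)>0,\qquad\alpha=a_i/(a_i+a_j).
\]
The adversary offers $(1/\alpha,0)$ with probability $\alpha$ and $(0,1/(1-\alpha))$ with probability $1-\alpha$, and multiplies $p_i,p_j$ by the outcome. By~\eqref{eq:rec} with $K=\{i,j\}$, neither outcome changes $Z_S(p)$. The invariant is preserved and the support of $p$ shrinks, so the case $|S|=1$ is eventually reached.

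(b) Let $x,y$ have domain $\{1,2,3,4\}$, and let $f=\{(1,1),(1,2),(2,3),(3,4)\}$. Given $x=1,2,3,4$, the conditional charge of $f$ is $1,\frac12,\frac12,0$, respectively. Given any value of $y$ it is $\frac12$. So $f$ has charge $3/4$.

Take $s$ disjoint pairs of variables, and let the flaw be that every pair lies in $f$. Each step affects one pair, so by induction the conditional charge is at most the product of those of the pairs. The charge is thus at most $(3/4)^s$.

Suppose that $\mathcal K$ exists. Of any two values for an unassigned variable, one keeps us in $\mathcal K$. Choose $y\in\{3,4\}$ and then $x\in\{1,y-1\}$. If $x=1$, erase $y$ and choose $y\in\{1,2\}$. In either case $(x,y)\in f$. Doing this for every pair gives a flawed member of $\mathcal K$, a contradiction.
\end{proof}

\section{Application to Acyclic Edge Coloring}\label{sec:aec}

\subsection{Earlier Works and Statement of Result}

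A proper edge coloring is \emph{acyclic} if every cycle receives at least three colors. For $d$-degenerate graphs of maximum degree $\Delta$, the algorithm of~\cite{AIK} finds one with $\lceil2\Delta+4\sqrt{d\Delta}\,\rceil$ colors in polynomial time. For planar graphs with very large $\Delta$, Cranston~\cite{Cranston} showed that $\Delta$ colors suffice.

The term $2\Delta$ in~\cite{AIK} arises because an edge may be recolored when all edges adjacent to it already have colors. A single pass avoids this, although it gives only existence.

\begin{theorem}\label{thm:aec}
Let $H$ be a simple $d$-degenerate graph of maximum degree $\Delta\ge1$. If every edge has a list of at least $\Delta+d+6\sqrt{d\Delta}$ colors, then $H$ has an acyclic edge coloring from these lists.
\end{theorem}

\subsection{Applying our Framework}

Order the vertices so that each has at most $d$ greater neighbors, and color the edges in decreasing order of their smaller endpoint. When an edge is reached, at most $d-1$ edges at its smaller endpoint and at most $\Delta-1$ edges at its greater endpoint have colors. So at least $Q=\lceil6\sqrt{d\Delta}\,\rceil$ colors in its list keep the coloring proper. Choosing uniformly among them is a greedy process with $Q$-lists.

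For each cycle $C$ of length $2n+2$, $n\ge1$, let $f_C$ be the flaw that both perfect matchings of $C$ are monochromatic. After the first edge of a matching is colored, each of its other $n$ edges must receive one specific color. Hence $\gamma_C\le Q^{-2n}$.

For $n\ge2$, a lemma of Kr\'al'~\cite[Section 6.4]{AIK} states that each edge lies in at most $2\binom{2n}{n}(d\Delta)^n$ cycles of length $2n+2$. This is at most $(4d\Delta)^n$. An edge $uv$ also lies in at most $2d\Delta$ cycles of length four. To specify one, consider the edge opposite to $uv$. Choose its smaller endpoint as a neighbor of $u$ or of $v$, and then choose its greater endpoint.

Let $\psi_C=Q^{-2n}(4/3)^{|C|}$ and $r=\frac{16}{9}\cdot4d\Delta/Q^2$, so that $r<1/5$. For every edge $e$,
\[
\sum_{C\ni e}\psi_C\le\frac{16}{9}\left(\frac r2+\frac{r^2}{1-r}\right)<\frac13 .
\]
An independent subset of $\Gamma(C)$ consists of edge-disjoint cycles, each containing an edge of $C$. Therefore
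\[
\gamma_C\sum_{I\in\Ind(\Gamma(C))}\ \prod_{C'\in I}\psi_{C'}\le Q^{-2n}\prod_{e\in C}\Big(1+\sum_{C'\ni e}\psi_{C'}\Big)\le\psi_C .
\]
This is~\eqref{eq:cluster}, so Theorem~\ref{thm:aec} follows from Theorem~\ref{thm:pass}.\qed

\section{Application to Online Coloring of Triangle-Free Graphs}\label{sec:paint}

\subsection{Earlier Works and Statement of Result}

Online list coloring was introduced by Schauz~\cite{Schauz1} and Zhu~\cite{Zhu}. In each round, Lister presents a non-empty set of uncolored vertices, and Painter gives a new color to an independent subset of it. Painter loses if some vertex is still uncolored after being presented $k$ times, and wins if all vertices get colored before that happens. The least $k$ for which Painter has a winning strategy is the \emph{online list chromatic number}, or \emph{paint number}. It is at least the list chromatic number, and the difference can be arbitrarily large~\cite{DGK}.

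Johansson~\cite{Johansson} proved that triangle-free graphs have list chromatic number $O(\Delta/\ln\Delta)$. Molloy~\cite{Molloy} obtained $(1+o(1))\Delta/\ln\Delta$ through a recoloring algorithm, which can be analyzed in the framework of~\cite{AIK}. For the paint number, the earlier bounds in terms of $\Delta$ that we know of are linear, even for bipartite graphs. For these, Schauz's extension~\cite{Schauz2} of the Alon--Tarsi theorem gives $\lceil\Delta/2\rceil+1$. See also~\cite{BZ} for graphs of bounded chromatic number.

\begin{theorem}\label{thm:paint}
For every $\eta>0$ there is $\Delta_0$ such that, for all $\Delta\ge\Delta_0$, every finite triangle-free graph of maximum degree at most $\Delta$ has paint number at most $(1+\eta)\Delta/\ln\Delta$.
\end{theorem}

Throughout this section, $H$ is the graph and $N(v)$ is the neighborhood of $v$ in $H$. We fix $\eps\in(0,1/10]$, take $\Delta$ sufficiently large in terms of $\eps$, and write
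\[
L=\ln\Delta,\qquad b=L^5,\qquad c=1-5\eps .
\]

\subsection{Background}

Painter will pick independent sets by the following process. The reweighting, and the use of a convex function of the ratio $x_v$ below, come from the proof by Martinsson and Steiner~\cite{MS} of a local form of Shearer's bound on the independence number~\cite{Shearer83}. We modify the function so that its fluctuations are small.

\begin{selection}
Start with a set $A$ of vertices with positive weights $w$. While $A\neq\emptyset$, pick $u\in A$ with probability $w_u/w(A)$. With probability $\eps$, select $u$ and remove $u$ and its neighbors from $A$. Otherwise, divide the weight of each neighbor of $u$ in $A$ by $1-\eps$.
\end{selection}

The process ends almost surely, and the selected vertices form an independent set. Define
\[
g(x)=c\int_0^1\frac{ds}{b+sx}=\frac cx\ln\Big(1+\frac xb\Big),\qquad h(P)=P+\eps bP^2 .
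\]
The integral shows that $g$ is positive, decreasing, convex and at most $1/b$ on $[0,\infty)$. On $[0,1/b]$ we have $P\le h(P)\le2/b$ and $1\le h'(P)\le1+2\eps$.

For $v\in A$, let $x_v=w(N(v)\cap A)/w_v$. The \emph{score} $\pi_v$ equals $h(g(x_v))$ while $v\in A$. After $v$ leaves $A$, its score is $1$ if it was selected and $0$ otherwise.

\begin{lemma}\label{lem:score}
Fix a state of the process and a vertex $v\in A$. Let $u$ be the vertex picked next, and let $\delta_v$ be the resulting change in $\pi_v$. Then $|\delta_v|\le1$, and $|\delta_v|\le2/b$ if $u\ne v$. Also $\delta_v=0$ unless $u$ is within distance $2$ of $v$. Finally,
\[
\E[\delta_v]\ \ge\ \frac\eps4\,\E\big[\delta_v^2\,(\one_{u=v}+b\,\one_{u\ne v})\big].
\]
\end{lemma}

\begin{proof}
Only the last claim needs proof. Write $x=x_v$, $P=g(x)$ and $s=\Pr[u=v]$. For $u\ne v$, let $P'$ be the new value of $g(x_v)$, with $P'=0$ if $v$ is removed. Then $|\delta_v|\le2|P'-P|$, so
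\begin{equation}\label{eq:taylor}
\delta_v=h'(P)(P'-P)+\eps b(P'-P)^2\ \ge\ h'(P)(P'-P)+\frac{\eps b}{4}\delta_v^2 .
\end{equation}

Suppose that $u\ne v$ is not adjacent to $v$. Then $v$ stays in $A$ with the same weight. The contribution of each common neighbor to $x_v$ is multiplied by $0$ with probability $\eps$, and by $1/(1-\eps)$ otherwise. So the mean of $x_v$ is unchanged, and $\E[P'-P\mid u]\ge0$ by convexity.

Suppose that $u$ is adjacent to $v$, which has probability $sx$. If $u$ is selected, then $P'=0$. If not, $w_v$ is divided by $1-\eps$, and no neighbor of $v$ changes weight because $H$ is triangle-free. Thus
\[
\E[P'-P\mid u]=(1-\eps)\,g((1-\eps)x)-g(x)=\frac cx\ln\frac{b+(1-\eps)x}{b+x}\ \ge\ \frac cx\ln(1-\eps)\ \ge\ -\frac{c\,\eps}{x(1-\eps)} .
\]
Since $c(1+2\eps)\le(1-\eps)(1-2\eps)$, these two cases and~\eqref{eq:taylor} give
\[
\E[\delta_v\one_{u\ne v}]\ \ge\ -s\eps(1-2\eps)+\frac{\eps b}{4}\,\E[\delta_v^2\one_{u\ne v}].
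\]

Finally, suppose that $u=v$. The old score is at most $2/b\le\eps^2$. The new score is $1$ with probability $\eps$, and lies in $[0,2/b]$ otherwise. Hence $\E[\delta_v\one_{u=v}]\ge s(\eps-\eps^2)$ and $\E[\delta_v^2\one_{u=v}]\le2s\eps$. Adding the contributions,
\[
\E[\delta_v]-\frac{\eps b}{4}\,\E[\delta_v^2\one_{u\ne v}]\ \ge\ s\eps^2\ \ge\ \frac\eps2\,\E[\delta_v^2\one_{u=v}].\qedhere
\]
\end{proof}

\subsection{Applying our Framework}

Set
\[
Q=\left\lceil\frac{(1+2\eps)\Delta}{cL}\right\rceil,\qquad T=\left\lceil\frac{Q}{L^2}\right\rceil,\qquad k=Q+\left\lceil\frac{2\Delta}{L^2}\right\rceil .
\]
Since $k=(1+O(\eps))\Delta/L$, it suffices to show that Painter wins with this $k$. The game is finite and has perfect information, so one of the players has a deterministic winning strategy. We therefore fix a deterministic strategy for Lister and give a randomized Painter who beats it with positive probability.

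\paragraph{The strategy.}
Each vertex $v$ has a counter $t_v$, initially $Q$. A vertex whose counter reaches $T$ is \emph{late}, and it remains late even after it is colored. When Lister presents a set $S$, Painter acts as follows.
\begin{enumerate}
\item Color a maximal independent subset $J$ of the late vertices in $S$. Call a vertex of $S$ \emph{blocked} if it has a neighbor in $J$.
\item The vertices of $S$ that are neither late nor blocked are the \emph{participants}. Run the Selection Process on them, with initial weights $w_v=Q/t_v$.
\item Color the selected vertices, and decrease by $1$ the counter of every other participant.
\end{enumerate}
The vertices colored in a round form an independent set.

\paragraph{The supermartingales.}
Between rounds, let $\phi_v=Q/t_v$ if $v$ is uncolored or late, and let $\phi_v=0$ otherwise. During the Selection Process, each participant uses instead the formula
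\begin{equation}\label{eq:phi}
\phi_v=y_v(1-\pi_v),\qquad\text{where }\ y_v=\frac{Q}{t_v-1}\le\frac QT\le L^2 .
\end{equation}
When the process ends, this equals the between-round value for the next round. With $\theta=L^2/\Delta$, define for each vertex $z$
\[
\Phi_z=\sum_{v\in N(z)}\phi_v,\qquad M_z=\exp\big(\theta(\Phi_z-(1+\eps)\Delta)\big).
\]

We divide time into two kinds of steps. At the start of each Selection Process, the participants switch to~\eqref{eq:phi} one at a time, and each switch is a step. After that, each iteration of the process is a step. Nothing else changes any $\phi_v$. We freeze all the $M_z$ as soon as one of them is at least $1$, or when the game ends. We claim that each $M_z$ is a supermartingale.

Consider first the switch of a participant $v$. When the round began we had $M_v<1$, so $w(N(v)\cap A)\le\Phi_v<(1+\eps)\Delta$. Hence $x_v\le\bar x:=(1+\eps)\Delta t_v/Q$. As $\bar x\ge\Delta/L^2$,
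\[
\pi_v\ \ge\ g(\bar x)\ \ge\ \frac{cQ}{(1+\eps)\Delta t_v}\ln\frac{\Delta}{L^7}\ \ge\ \frac{1+2\eps}{1+\eps}\cdot\frac{L-7\ln L}{L}\cdot\frac1{t_v}\ \ge\ \frac1{t_v}.
\]
So $y_v(1-\pi_v)\le Q/t_v$, and the switch does not increase any $M_z$.

Consider next an iteration, and let $u$ be the vertex picked. The change in $\Phi_z$ is $D=-\sum_vy_v\delta_v$, where here and below $v$ ranges over $N(z)\cap A$. By Lemma~\ref{lem:score},
\[
|\theta D|\le\frac{L^4}{\Delta}\Big(1+\frac{2\Delta}{b}\Big)\le1 .
\]
Separating the term $v=u$ and applying Cauchy--Schwarz to the at most $\Delta$ others gives
\[
\theta D^2\ \le\ 2\theta\sum_vy_v^2\delta_v^2(\one_{u=v}+\Delta\one_{u\ne v})\ \le\ \frac\eps4\sum_vy_v\delta_v^2(\one_{u=v}+b\,\one_{u\ne v}).
\]
The second inequality holds because $2\theta y_v\le2L^4/\Delta\le\eps/4$ and $2\theta y_v\Delta\le2L^4\le\eps b/4$. Lemma~\ref{lem:score} now yields $\E[D+\theta D^2]\le0$. Since $e^a\le1+a+a^2$ for $|a|\le1$, we get $\E[e^{\theta D}]\le1$. This proves the claim.

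\paragraph{The local lemma.}
Let $G$ join two vertices when their distance in $H$ is at most $6$. An iteration that picks $u$ changes $M_z$ only for $z$ within distance $3$ of $u$. The switch of $v$ changes $M_z$ only for $z\in N(v)$. Both sets are cliques of $G$.

Initially $\Phi_z\le\Delta$, so $M_z\le e^{-\eps L^2}$. Also $|\Gamma(z)|\le\Delta^7$. Condition~\eqref{eq:cluster} holds with every $\psi_z=\Delta^{-7}$, since
\[
e^{-\eps L^2}(1+\Delta^{-7})^{\Delta^7}\le e^{1-\eps L^2}\le\Delta^{-7}.
\]
By Theorem~\ref{thm:main}, with positive probability $\Phi_z<(1+\eps)\Delta$ for every $z$ at all times.

Suppose that this happens. Each late neighbor of $z$ contributes $Q/T$ to $\Phi_z$ permanently, and all other contributions are non-negative. So over the whole game at most $(1+\eps)\Delta T/Q\le2\Delta/L^2$ neighbors of $z$ become late.

Whenever $z$ is presented and not colored, either its counter drops or it is blocked. (A late vertex of $S\setminus J$ is blocked by the maximality of $J$.) The counter drops at most $Q-T$ times. Each time $z$ is blocked, a new late neighbor of $z$ is colored, so this happens at most $2\Delta/L^2$ times. The total is less than $k$. Thus Painter wins, which proves Theorem~\ref{thm:paint}.\qed

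\end{document}
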